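\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large Limits of Full Acceleration for Total Variation Deblurring\\ with a Fixed Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The primal dual method DPD reaches the rate $O(1/k^2)$ in total variation deblurring after strong convexity is imposed on the dual component. We ask whether this rate is possible for the original model, with the blur fixed and only the image varying. We consider local methods, whose output at a pixel is determined by the data within distance $R$; for $k$ iterations of DPD, $R=O(k)$. The answer depends on the arithmetic of the zeros of the transfer function. For average and uniform motion blur, the optimal error per pixel is $\Theta(1/R)$. Any zero $(\xi,0)$ with $0<\xi<\pi$ forces an error $\Omega(R^{-4/3})$. For the three-tap blur $(\beta,1-2\beta,\beta)$ we determine the optimal rate for every $\beta$. It is $\Theta(R^{-2})$ for $\beta\le1/4$ and $R^{-4/3+o(1)}$ for almost every larger $\beta$, and in general it is governed by the rational approximations of $\xi/\pi$. For Salt-Pepper deblurring with average blur, the optimal rate remains $\Theta(1/R)$ even after the total variation is smoothed.

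\medskip
\noindent\textbf{Keywords:} total variation deblurring, full acceleration, lower bound, local method, Diophantine approximation.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C60, 94A08, 11J82

\section{Introduction}

\subsection{Deblurring with Strongly Convex Dual Component}
We study the Gaussian and Salt-Pepper deblurring objectives
\begin{align}
P_\mu(x)&=\frac\lambda2\|Kx-b\|^2+\sum_p H_\mu(Dx(p)),\label{P}\\
Q_\mu(x)&=\alpha\|Kx-b\|_1+\sum_p H_\mu(Dx(p)),\label{Q}
\end{align}
where $K$ is a blur, $D$ is the discrete gradient, $p$ runs over the pixels, and
\[
H_\mu(z)=\max_{|y|\le1}\Big\{\ip zy-\frac\mu2|y|^2\Big\},\qquad \mu\ge0 .
\]
For $\mu=0$ the regularizer is the isotropic total variation. A positive $\mu$ makes the corresponding dual component strongly convex, but it also changes the problem.

\subsection{Recent Advances in Upper and Lower Bounds}
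The rate $O(1/k)$ for such problems is due to Nesterov \cite{Nes} and, for primal dual iterations, to Chambolle and Pock \cite{CP}, who also obtain $O(1/k^2)$ under strong convexity. Chen, Lan and Ouyang \cite{CLO} accelerate the smooth term. Xie and Shi \cite{XS} introduce DPD, with a linearized version LDPD and an exact version EDPD. They prove full acceleration, meaning the rate $O(1/k^2)$, for a strongly convex dual component, and they apply it to \eqref{P} and \eqref{Q} with $\mu>0$. Later accelerated schemes include \cite{KB,DEST,CSR}. Valkonen and Pock \cite{VP} use the strong convexity of the fidelity term on a subspace and obtain a mixed rate $O(1/k^2)+O(1/k)$.

Ouyang and Xu \cite{OX} show that $1/k$ and $1/k^2$ are optimal for bilinear saddle point problems without and with a strongly convex component. Their coupling matrix is constructed for the purpose. Lower bounds in distributed computation \cite{Lin,Sca} rest on the finite speed at which information travels, an idea that we borrow; in \cite{Sca} the functions at the nodes are chosen by an adversary. These results do not decide what is possible for \eqref{P} or \eqref{Q} with a given blur, where only $b$ can be chosen.

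Diophantine approximation is known to govern the statistical risk of boxcar deconvolution, by work of Johnstone and Raimondo \cite{JR}. There it controls the small eigenvalues of the blur. Here it controls how often a wave annihilated by the blur can have a vanishing discrete gradient.

\subsection{Motivation and Contribution}
A blur preserves the low frequencies, which are those on which $D$ is badly conditioned. One may therefore hope that the fidelity term supplies enough strong convexity, and that imposing more as in \cite{XS} is unnecessary. For which blurs is this so? We measure the error per pixel, uniformly in the image size, and allow any method that looks a distance $R$ around each pixel. There are three results.

(1) Full acceleration on $P_0$ is impossible whenever the transfer function has a zero $(\xi,0)$ with $0<\xi<\pi$. The error is at least $cR^{-4/3}$ (Theorem \ref{thmA}). If $\xi/\pi$ is rational, as for average and uniform motion blur, the optimal error on $P_\mu$ is $\Theta(1/(R+\mu R^2))$ for all small $\mu\ge0$, and LDPD attains it (Theorem \ref{thmB}).

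(2) For three-tap blurs we prove matching upper bounds (Theorem \ref{thmC}). If $\xi/\pi$ has irrationality exponent $\nu$, the optimal exponent is $2\nu/(2\nu-1)$. The blur $(\frac14,\frac12,\frac14)$ admits the rate $R^{-2}$ without smoothing, although it is singular.

(3) On $Q_\mu$ with average blur the optimal error is $\Theta(1/R)$ even for fixed $\mu>0$ (Theorem \ref{thmD}). This covers the blur and the parameters of the Salt-Pepper experiment in \cite{XS}.

\subsection{Paper Layout}
Section 2 defines local methods and the rate function. Section 3 proves the lower bounds for Gaussian deblurring. Section 4 presents a patch method and the matching upper bounds. Section 5 treats Salt-Pepper deblurring, and Section 6 discusses the scope of the results.

\section{Local Methods}
An image is an $n$-periodic function on $\Z^2$, with $N=n^2$ pixels $p=(i,j)$, where $i$ is the column and $j$ the row. The operator $D=(D_1,D_2)$ consists of forward differences. A blur is a convolution $Kx(p)=\sum_o\kappa(o)x(p-o)$ with $\kappa\ge0$, $\sum\kappa=1$, and support in $|o|_\infty\le r$, where $r\ge1$ is an integer. Its transfer function is $\hat K(\zeta)=\sum_o\kappa(o)\ee^{-\ii\ip\zeta o}$.

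We call $\xi\in(0,\pi)$ an \emph{axial zero} if $\hat K(\xi,0)=0$. Zeros on the other axis are handled by transposing the image. We write $K_1$ for the convolution along rows with kernel $\kappa_1(l)=\sum_j\kappa(l,j)$. It agrees with $K$ on images that depend only on $i$. Positive constants $c,C$ depend only on $K$ and $\lambda$, and $\asymp$ denotes equality up to such constants.

\subsection{Locality of DPD}
A \emph{rule of radius $R$} computes $x(p)=\Phi\big((b(p+o))_{|o|_\infty\le R}\big)$ with one function $\Phi$. An image $x$ is \emph{$R$-local for $b$} if $x(p)=x(p')$ whenever the windows of $b$ of radius $R$ around $p$ and $p'$ coincide. The output of a rule is $R$-local. Define
\begin{equation}\label{err}
\err_\mu(x)=\frac1N\Big(P_\mu(x)-\min_{0\le z\le1}P_\mu(z)\Big),\qquad
\mathcal E_\mu(R)=\inf_\Phi\,\sup_{n,b}\,\err_\mu(x),
\end{equation}
where the infimum is over rules of radius $R$ and $x$ is the output. Thus the comparison is with the best image with gray values in $[0,1]$. A lower bound on $\err_\mu$ is also a lower bound on the error with respect to the unconstrained minimum.

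\begin{prop}\label{upper}
For $0\le\mu\le1$ and $R\ge2r+1$, LDPD gives $\mathcal E_\mu(R)\le C/(R+\mu R^2)$.
\end{prop}
\begin{proof}
Start from zero. An iteration applies $K^TK$, $D^T$, $D$ and pixelwise maps, so $k$ iterations form a rule of radius $(2r+1)k$. Theorems 3.1 and 3.2 of \cite{XS} bound the gap of the output against every pair $(z,y)$ by
\[
\frac{2\lambda\|z\|^2}{k(k+1)}+\frac{8\|z\|^2+\|y\|^2}{k+1}
\quad\text{and}\quad
\frac{(2\lambda+24/\mu)\|z\|^2+\mu\|y\|^2/3}{k(k+1)}
\]
for their respective step sizes. The first bound needs only convexity, and the second needs $\mu>0$. Maximize over $|y(p)|\le1$, use $\|z\|^2,\|y\|^2\le N$, and take $k=\lfloor R/(2r+1)\rfloor$.
\end{proof}

\begin{remark}
Our lower bounds hold for every $R$-local image, so $\Phi$ may itself depend on the whole of $b$. They therefore cover every iteration that starts from $b$ or a constant and uses, in each step, boundedly many convolutions of bounded support and pixelwise maps common to all pixels. Line searches, restarts, momentum and continuation in $\mu$ may all be driven by global quantities.
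\end{remark}

\subsection{Rate Function}
With the convention $1/0=\infty$, put
\begin{equation}\label{rho}
\rho_\xi(R)=\max_{d=1,2,\dots}\ \min\Big\{\frac1{dR},\ \frac1{R^2\sin^2(d\xi)}\Big\}.
\end{equation}
The irrationality exponent of an irrational $t$ is the supremum $\nu$ of the $\nu'$ for which $\dist(dt,\Z)<d^{1-\nu'}$ for infinitely many $d$. One has $\nu\ge2$, with equality for almost every $t$ \cite{Khi}. The number $t$ is badly approximable if $\inf_d d\dist(dt,\Z)>0$.

\begin{lemma}\label{dioph}
For every $R\ge1$,
\begin{equation}\label{dir}
\max\{R^{-2},\pi^{-2}R^{-4/3}\}\le\rho_\xi(R)\le R^{-1}.
\end{equation}
If $\xi/\pi$ is rational, then $\rho_\xi(R)\asymp R^{-1}$. If it is badly approximable, then $\rho_\xi(R)\asymp R^{-4/3}$. If it is irrational with exponent $\nu\le\infty$, then $\rho_\xi(R)=o(1/R)$ and
\[
\limsup_{R\to\infty}\frac{\log\rho_\xi(R)}{\log R}=-1-\frac1{2\nu-1}.
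\]
\end{lemma}
\begin{proof}
The number $|\sin d\xi|$ lies between $2$ and $\pi$ times $\dist(d\xi/\pi,\Z)$. Dirichlet's theorem gives $d\le R^{1/3}$ with $|\sin d\xi|\le\pi R^{-1/3}$. This $d$ and $d=1$ give \eqref{dir}. In the rational case, choose $d$ with $\sin d\xi=0$.

In the irrational case each fixed term of \eqref{rho} is $O(R^{-2})$, so $R\rho_\xi(R)\to0$. Suppose $|\sin d\xi|$ is bounded below by a positive multiple of $d^{1-\nu'}$. Splitting at $d=R^{1/(2\nu'-1)}$ gives $\rho_\xi(R)=O(R^{-1-1/(2\nu'-1)})$. This applies to every $\nu'>\nu$, and to $\nu'=2$ in the badly approximable case. If $1<\nu'<\nu$, infinitely many $d$ satisfy $|\sin d\xi|\le\pi d^{1-\nu'}$. For $R=\lceil d^{2\nu'-1}\rceil$ they give $\rho_\xi(R)\ge1/(2\pi^2dR)\ge R^{-1-1/(2\nu'-1)}/(2\pi^2)$.
\end{proof}

\section{Lower Bounds for Gaussian Noisy Image Deblurring}
The hard image consists of vertical stripes that fade slowly into a uniform background. Two stripe patterns, on different backgrounds, have almost the same blurred image. In the middle of the stripes a local method cannot tell which background is present. On certain columns, which we call flat, a wrong guess costs total variation at first order, while the fading costs only at second order.

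\subsection{Preliminary Results}
We first need a sign pattern that vanishes on the flat columns and lies in the range of $K^T$ with a bounded preimage. The recursion used below is the greedy rule of one-bit sigma-delta quantization \cite{Gun}, modified to allow prescribed zeros.

\begin{lemma}\label{signs}
There is $q_0$ with the following property. For integers $q\ge q_0$ and $n\ge8q$, there are a multiple $M$ of $q$ with $n-4q\le M<n$, and $n$-periodic sequences $\sigma,s,T$, such that
\[
|\sigma|\le1,\qquad |s|,|T|\le C,\qquad K_1^Ts=\sigma,
\]
and, for $0\le i<M$,
\begin{align*}
&\sigma(i)=T(i)=T(i+1)=0&&\text{if }q\mid i,\\
&|\sigma(i)|=1,\quad \sigma(i)D_1T(i)\ge\tfrac12&&\text{if }q\nmid i.
\end{align*}
The constants depend only on $K$.
\end{lemma}
\begin{proof}
Let $Su(i)=u(i-1)$. Write $K_1^T=S^{-r}\Pi_0(S)\Pi_1(S)$ with real polynomials $\Pi_0,\Pi_1$, where all zeros of $\Pi_0$, and none of $\Pi_1$, lie on the unit circle. The Laurent coefficients of $1/\Pi_1$ on the circle are summable. Hence $\Pi_1(S)^{-1}$ is bounded in the maximum norm, uniformly in $n$.

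We claim that there is a real polynomial $h(z)=\sum_{m=1}^\ell h_mz^m$ with
\begin{equation}\label{filter}
\sum|h_m|\le\sqrt2,\qquad (1-z)\Pi_0(z)\ \text{ divides }\ 1-h(z).
\end{equation}
Let $V$ be the finite-dimensional space of real sequences $(u(m))_{m\ge0}$ that solve the recurrence with characteristic polynomial $(1-z)\Pi_0(z)$. They have the form $\sum_l A_l(m)z_l^m$, with polynomials $A_l$ and distinct $z_l$ of modulus one.

Suppose $|u(m)|\le1$ for all $m\ge1$. If the largest degree $d$ of the $A_l$ were positive, $m^{-d}u(m)$ would have positive mean square, which is impossible. So the $A_l$ are constant. By simultaneous Dirichlet approximation, $u(0)$ is a limit of values $u(m)$ with $m\ge1$, and hence $|u(0)|\le1$.

Let $B\subset V^*$ be the absolutely convex hull of the evaluations at $m\ge1$. By separation, evaluation at $0$ lies in $\overline B$. It follows that $B$ spans $V^*$, so $0$ is interior to $B$ and $\overline B\subset\sqrt2B$. Thus $u(0)=\sum h_mu(m)$ on $V$ for a finite sum with $\sum|h_m|\le\sqrt2$. Testing on the real and imaginary parts of $m^dz_l^m$, for $d$ below the multiplicity of $z_l$, proves \eqref{filter}.

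Let $q>\ell$, and let $M$ be the largest multiple of $q$ with $M+3\ell<n$. Put $v(i)=\sigma(i)=0$ for $i\le0$. For $i\ge1$ put
\[
t(i)=\sum_mh_mv(i-m),\qquad v(i)=t(i)+\sigma(i).
\]
Here, for $i\le M$, we take $\sigma(i)=0$ if $q\mid i$, and otherwise a point of $\{-1,1\}$ nearest to $-t(i)$. For $i>M$ we take the point of $[-1,1]$ nearest to $-t(i)$.

For $i\le M$, induction gives $|v(i)|\le1$ if $q\nmid i$ and $|v(i)|\le\sqrt2$ if $q\mid i$. Indeed $|t(i)|\le2$ always, and $|t(i)|\le\sqrt2$ when $q\mid i$, since the previous $\ell$ indices are not multiples of $q$. For $i>M$ we have $|v(i)|=(|t(i)|-1)_+$. This is at most $1$, at most $\sqrt2-1$ when $i>M+\ell$, and zero when $i>M+2\ell$. So $\sigma=(1-h(S))v$ and $v$ are supported in $[1,M+3\ell]$, and we may periodize them. Set
\[
s=S^r\,\Pi_1(S)^{-1}\,\frac{1-h}{\Pi_0}(S)\,v .
\]

Since $1-z$ divides $1-h$, the sums of $\sigma$ over intervals are bounded by a constant $C_1$. For $q\ge2C_1+1$, the mean $\bar\sigma$ of $\sigma$ strictly between two consecutive multiples of $q$ in $[0,M]$ has $|\bar\sigma|\le1/2$. Let $T(0)=0$, let $D_1T=\sigma-\bar\sigma$ at those intermediate indices, and let $D_1T=0$ at all other indices. Then $|T|\le2C_1$, and $T$ has the required properties.
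\end{proof}

\begin{prop}\label{main}
Let $\xi$ be an axial zero of $K$. There are an integer $q_0$ and constants $c_0,c_1\in(0,1)$ with the following property. Let $R,n$ and $q\ge q_0$ be positive integers, let $0<a\le c_0$ and $\mu\ge0$, and put
\[
\delta=\dist\Big(\xi,\frac{2\pi}q\Z\Big),\qquad G=\frac{a^2}{q(aR+\mu R^2)}.
\]
Suppose that
\begin{equation}\label{hyp}
q^2\mu\le c_0a^2,\qquad a^2\delta^2+\frac1{R^2}+\frac qn\le c_0G.
\end{equation}
Then there is an $n\times n$ image $b$ such that every $x$ that is $R$-local for $b$ has $\err_\mu(x)\ge c_1G$.
\end{prop}
\begin{proof}
The constants $c,C$ below do not depend on $c_0$, which is chosen small. Since $G\le a/(qR)$, condition \eqref{hyp} implies
\begin{equation}\label{small}
q/R\le c_0a,\qquad q^2G\le c_0a^2,\qquad n\ge qR/c_0.
\end{equation}
Thus we may assume that $L:=R+r\le2R$, $n\ge24L$ and $n\ge8q$. Take $M,\sigma,s,T$ from Lemma \ref{signs}. Call a column $i\in[0,M)$ \emph{flat} if $q\mid i$ and \emph{steep} otherwise. The set $F$ of flat columns has $|F|\ge n/(2q)$.

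\smallskip
\emph{Step 1: the data.} Choose $\xi'\in(2\pi/q)\Z$ with $|\xi'-\xi|=\delta\le\pi/q$, and let $w(i)=\cos(\xi'(i-\frac12))$ for $0\le i<n$. For large $q_0$,
\[
w(i)=w(i+1)=w_0:=\cos(\xi'/2)\ge c\qquad(i\in F).
\]
Moreover $|Kw|\le C\delta$, except on at most $2r$ columns where $|Kw|\le1$.

Let $J=\lfloor n/(12L)\rfloor\ge n/(24L)$. For $0\le m<2J$, cell $m$ consists of the rows $6Lm\le j<6L(m+1)$, and its central row is $j_m=6Lm+3L$. For $0\le j<n$ put
\[
\psi(j)=\min\{1,(2-\dist(j,\{j_m\}_m)/L)_+\},\qquad\phi=\psi^2.
\]
Let $\theta(j)=0$ for $j<6JL$ and $\theta(j)=1$ otherwise. Define
\begin{align*}
\bar x(i,j)&=\tfrac12+a\theta(j)w_0,\\
x^\circ(i,j)&=\bar x(i,j)+(2\mu+8a\phi(j))T(i)+a\theta(j)\phi(j)(w(i)-w_0),\\
b^\circ&=Kx^\circ-a\theta\phi\,Kw,\qquad b=b^\circ+D_1^Ts/\lambda.
\end{align*}
For small $c_0$, both $x^\circ$ and $b^\circ$ take values in $[\frac14,\frac34]$. Within $R$ rows of any central row we have $b^\circ=\frac12+(2\mu+8a)KT$, whatever the value of $\theta$. Hence every $R$-local $x$ satisfies
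\begin{equation}\label{same}
x(i,j_m)=x(i,j_{m+J})\qquad(0\le m<J).
\end{equation}

Since $\ip{D_1^Ts}{Kx}=\ip\sigma{D_1x}$, the function $P_\mu(x)/N$ differs by a constant from
\[
\Gamma(x)=\frac1N\Big(\frac\lambda2\|Kx-b^\circ\|^2+\sum_p\gamma(p)\Big),\qquad
\gamma=H_\mu(Dx)-\sigma D_1x+\frac\mu2\sigma^2\ge0.
\]
Therefore $\err_\mu(x)\ge\Gamma(x)-\Gamma(x^\circ)$.

\smallskip
\emph{Step 2: the cost of $x^\circ$.} The fidelity term contributes at most $C(a^2\delta^2+1/n)$. The columns $i\ge M$ and the two rows where $\theta$ jumps contribute at most $Cq/n$. On the rest of a flat column we have $Dx^\circ=0$ and $\gamma=0$. On the rest of a steep column, $z=Dx^\circ$ satisfies
\[
\sigma z_1\ge\mu+2a\psi^2,\qquad|z_2|\le Ca(\psi/L+1/L^2).
\]
So $\gamma=|z|-|z_1|$. If $\psi=0$, then $\gamma\le|z_2|\le C/L^2$. Otherwise $\psi\ge1/L$, and $\gamma\le z_2^2/(2|z_1|)\le C/L^2$. By \eqref{hyp},
\begin{equation}\label{comp}
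\Gamma(x^\circ)\le Cc_0G.
\end{equation}

\smallskip
\emph{Step 3: a good image recovers the background.} Suppose $\Gamma(x)\le G$, and put $\eta=\sqrt{G+\mu}+1/R$. By \eqref{hyp} and \eqref{small},
\begin{equation}\label{eta}
q\eta\le3\sqrt{c_0}\,a.
\end{equation}
Let $\gamma_0=|Dx|-\sigma D_1x$, so that $0\le\gamma_0\le\gamma+\mu/2$. Then $\sum\gamma_0\le N\eta^2$ and $\|Kx-b^\circ\|_1\le CN\eta$. It follows that
\[
\sum|Dx|=\sum\gamma_0+\ip{D_1^Ts}{Kx}\le CN.
\]
Since $(D_2x)^2=(|Dx|-|D_1x|)(|Dx|+|D_1x|)\le2\gamma_0|Dx|$, the Cauchy--Schwarz inequality gives $\|D_2x\|_1\le CN\eta$. Also $\|D_2x^\circ\|_1\le CN/R$.

Put $e=x-\bar x$. On rows with $\phi=0$,
\[
K_1e=(K_1-K)(x-x^\circ)+(Kx-b^\circ)+2\mu K_1T.
\]
Every image $u$ satisfies $\|(K_1-K)u\|_1\le C\|D_2u\|_1$. So the sum of $|K_1e|$ over these rows is at most $CN\eta$. On each row, the relations $K_1^Ts=\sigma$ and $\sum\kappa_1=1$ give, respectively,
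\[
\sum_i|D_1e|\le\sum_i\gamma_0+C\sum_i|K_1e|,\qquad
\sum_i|e|\le\sum_i|K_1e|+C\sum_i|D_1e|.
\]
Consequently
\begin{equation}\label{pin}
\sum_{j:\,\phi(j)=0}\ \sum_i|e(i,j)|\le CN\eta.
\end{equation}

\smallskip
\emph{Step 4: the cost of locality.} Suppose in addition that $x$ is $R$-local. For $2L\le t<3L$, the rows $j_m+t$ have $\phi=0$. By \eqref{same} and the triangle inequality,
\[
aw_0\le|e(i,j_m+t)|+|e(i,j_{m+J}+t)|+\sum_{j\text{ in cells }m,\,m+J}|D_2x(i,j)|.
\]
Sum over $m<J$ and $i\in F$, and average over $t$. By \eqref{pin} and \eqref{eta}, the mean $\Delta$ of $|D_2x|$ over the flat columns satisfies
\[
\Delta\ge\frac{Jaw_0}n-\frac{CN\eta}{L|F|n}\ge\frac{aw_0}{24L}-\frac{Cq\eta}L\ge\frac{ca}R.
\]
On flat columns $\gamma=H_\mu(Dx)$. The function $H_\mu(z)$ is convex and increasing in $|z|$, and is at least $|z|^2/(2(|z|+\mu))$. Jensen's inequality gives
\[
\Gamma(x)\ge\frac{|F|}n\cdot\frac{\Delta^2}{2(\Delta+\mu)}\ge cG.
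\]
Thus every $R$-local $x$ has $\Gamma(x)\ge\min\{1,c\}G$. Subtracting \eqref{comp} completes the proof.
\end{proof}

\begin{remark}
The data satisfy $|b-b^\circ|\le C/\lambda$, with $C$ depending only on $K$. So $b$ has values in $[0,1]$ once $\lambda$ is large.
\end{remark}

\subsection{No Full Acceleration with an Axial Zero}
\begin{theorem}\label{thmA}
Let $K$ be any blur with an axial zero $\xi$, and let $\lambda>0$. For all $R\ge C$ and $n\ge R^2$, there is an $n\times n$ image $b$ such that every $x$ that is $R$-local for $b$ satisfies
\[
\err_0(x)\ge c\rho_\xi(R)\ge c\pi^{-2}R^{-4/3}.
\]
\end{theorem}
\begin{proof}
Write $\rho=\rho_\xi(R)$, and let $d$ attain the maximum in \eqref{rho}. Then $dR\rho\le1$ and $R^2\rho\sin^2d\xi\le1$. By \eqref{dir}, $d\le\pi^2R^{1/3}$. In Proposition \ref{main} take
\[
\mu=0,\qquad q=2q_0d,\qquad a=\epsilon dR\rho,
\]
with a constant $\epsilon\le c_0$. Then $G=\epsilon\rho/(2q_0)$. Also $\delta\le\dist(\xi,\frac\pi d\Z)\le\pi|\sin d\xi|/(2d)$, so that $a^2\delta^2\le\pi^2\epsilon^2\rho/4$. This is at most $c_0G/2$ for small $\epsilon$. Finally, $R^{-2}+q/n\le CR^{-5/3}\le c_0G/2$ for large $R$. Thus \eqref{hyp} holds.
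\end{proof}

The theorem applies, for instance, to every centrally symmetric blur whose transfer function takes a negative value on an axis.

\subsection{Optimality of LDPD with a Rational Axial Zero}
\begin{theorem}\label{thmB}
Let $K$ have an axial zero $\xi$ with $\xi/\pi$ rational, and let $\lambda>0$. There is $\mu_0>0$ such that, uniformly for $0\le\mu\le\mu_0$ and $R\ge C$,
\[
\mathcal E_\mu(R)\asymp\frac1{R+\mu R^2}.
\]
For each $n\ge C(R+\mu R^2)$, a single $n\times n$ image $b$ gives the lower bound for all $R$-local images.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, fix $q\ge q_0$ with $\delta=0$, and take $a=c_0$. Then $G\ge c_0^2/(q(R+\mu R^2))$. Condition \eqref{hyp} holds when $1/R$, $\mu$ and $(R+\mu R^2)/n$ are sufficiently small.
\end{proof}

For $m\ge3$, the $m\times m$ average and the uniform motion blur over $m$ pixels of a row or a diagonal have the axial zero $2\pi/m$. For these blurs, the factor $1/\mu$ in the full acceleration bound of \cite{XS} is necessary. No choice or continuation of $\mu$ improves the order $1/k$ on the original objective $P_0$.

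\subsection{Lower Bound for Every Blur}
\begin{prop}\label{floor}
For every blur and every $\lambda>0$, we have $\mathcal E_0(R)\ge cR^{-2}$ for $R\ge C$.
\end{prop}
\begin{proof}
Let $\ell=4(R+2r)$, $n=6\ell$ and $t=2/(\lambda(\ell-2r))$, so that $t<1/4$ for large $R$. Let $s(i)=(-1)^m$ for $|i-m\ell|\le r$, with linear interpolation in between. On the bands $m\ell<i\le(m+1)\ell$, $m=0,\dots,5$, let $x^*$ take the values
\[
\tfrac12-t,\quad\tfrac14,\quad\tfrac34,\quad\tfrac12+t,\quad\tfrac34,\quad\tfrac14.
\]
At every pixel $(K^Ts,0)$ is a subgradient of $|\cdot|$ at $Dx^*$. So, for $b=Kx^*+D_1^Ts/\lambda$, every $x$ satisfies $P_0(x)-P_0(x^*)\ge\frac\lambda2\|K(x-x^*)\|^2$.

On bands $0$ and $3$ we have $b=\frac12$, except on $r$ columns at each end. If $x$ is $R$-local, then $Kx$ equals one and the same constant on the middle halves of these two bands. There $Kx^*=\frac12\mp t$. Hence $\err_0(x)\ge\lambda t^2/12$.
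\end{proof}

\section{Patch Method and Exact Rates}
In this section $\mu=0$ and $K=K_{[\beta]}K'$, where
\[
K_{[\beta]}x(i,j)=\beta x(i-1,j)+(1-2\beta)x(i,j)+\beta x(i+1,j),\qquad0\le\beta\le\tfrac12,
\]
and $K'$ is any blur whose transfer function has no zeros, for instance the identity. For $\beta>1/4$ there is exactly one axial zero, given by $\cos\xi=1-1/(2\beta)$. For an integer $L\ge1$, put $\omega=L^{-2}$ if $\beta\le1/4$, and $\omega=\rho_\xi(L)$ otherwise. In both cases $\omega L^2\ge1$.

\subsection{Description of the Patch Method}
The method solves small problems and joins their solutions by a partition of unity. This device is familiar from finite elements \cite{MB} and from domain decomposition for total variation denoising \cite{CTWY}. For $m\in\Z^2$, let
\[
\psi_m(p)=(1-|p-m|_\infty/L)_+,\qquad\phi_m=\psi_m^2,\qquad Z=\sum_m\phi_m(p)\ge L^2/4.
\]
The number $Z$ does not depend on $p$.

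\noindent\rule{\textwidth}{0.05em}\\
\textbf{For} each $m\in\Z^2$, let $x_m$ be the least-norm minimizer of
\begin{equation}\label{patch}
\sum_{|p-m|_\infty\le L+r}\Big(\frac\lambda2(Kx-b)(p)^2+|Dx(p)|\Big)
\end{equation}
among $x:\Z^2\to[0,1]$ supported in $|p-m|_\infty\le L+2r$.\\
\textbf{Output} $X=Z^{-1}\sum_m\phi_mx_m$.\\
\rule{\textwidth}{0.05em}

This is a rule of radius $2L+r$, and $X$ is $n$-periodic with values in $[0,1]$.

\subsection{Preliminary Results}
Joining two patches is expensive where their difference is large and its gradient is small. The first lemma says that such places are rare unless the blur detects the difference.

\begin{lemma}\label{row}
Let $u:\Z\to[-1,1]$ be supported on at most $2L$ consecutive points. For every $\epsilon>0$,
\begin{equation}\label{rowineq}
\sum_i\frac{|u(i)|}{L+L^2|D_1u(i)|}\le\epsilon\|K_{[\beta]}u\|^2+C_\epsilon L\omega.
\end{equation}
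\end{lemma}
\begin{proof}
For $\beta<1/4$, use $\|u\|\le\|K_{[\beta]}u\|/(1-4\beta)$ and Young's inequality. In the other cases we mark some points of the support. For consecutive marked points $i<i'$, write
\[
d=i'-i,\qquad E=\sum_{i<l\le i'}(K_{[\beta]}u(l))^2.
\]
It suffices to bound each unmarked term of \eqref{rowineq} by $C\omega$, and to show that $|u(i)|/L\le\epsilon E+C_\epsilon d\omega$. Indeed, the gaps $d$ sum to at most $2L$, and the last marked point contributes at most $1/L\le L\omega$.

\emph{Case $\beta>1/4$.} Mark the points where $|D_1u|\le\sqrt\omega$. By \eqref{dir}, an unmarked term is at most $1/(L^2\sqrt\omega)\le\pi^3\omega$. Put
\[
z(l)=u(l+1)-\ee^{-\ii\xi}u(l)=(1-\ee^{-\ii\xi})u(l)+D_1u(l).
\]
Then $z(l)-\ee^{\ii\xi}z(l-1)=K_{[\beta]}u(l)/\beta$, so $|z(i')-\ee^{\ii d\xi}z(i)|\le\sqrt{dE}/\beta$. Since $u$ is real,
\[
|u(i)\sin d\xi|\le|u(i')-\ee^{\ii d\xi}u(i)|\le C(\sqrt\omega+\sqrt{dE}).
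\]
By \eqref{rho}, either $1/L\le d\omega$ or $1/L\le\sqrt\omega\,|\sin d\xi|$. In the first case $|u(i)|/L\le d\omega$. In the second, $|u(i)|/L\le C(\omega+\sqrt{\omega dE})\le\epsilon E+C_\epsilon d\omega$.

\emph{Case $\beta=1/4$.} Put $v(l)=(-1)^l(u(l+1)+u(l))$ and $A(l)=(-1)^lD_1u(l)$. Then
\[
2|u|\le|v|+|A|,\quad|v(l)-v(l-1)|=4|K_{[\beta]}u(l)|,\quad A(l+1)-A(l)=v(l+1)+v(l).
\]
Mark the points where $|A|<|v|$. An unmarked term is at most $L^{-2}$. Treat the even and the odd marked points separately, each with $\epsilon/2$, so that $d\ge2$. For $i\le l\le i'$ we have $|v(l)-v(i)|\le4\sqrt{dE}$. Summing the last identity over $i\le l<i'$ gives
\[
2d|v(i)|\le|A(i)|+|A(i')|+8d\sqrt{dE}\le2|v(i)|+(8d+4)\sqrt{dE}.
\]
Hence $|u(i)|\le|v(i)|\le10\sqrt{dE}$, and Young's inequality finishes the proof.
\end{proof}

For $v:\Z^2\to[-1,1]$ and $\chi\ge0$, put $W=|v|+|Dv|$ and
\[
\Theta(\chi,v)=\sum_p\min\Big\{\frac{\chi W}L,\frac{W^2}{L^2|Dv|}\Big\},
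\]
where the second entry is $\infty$ if $Dv=0$.

\begin{lemma}\label{theta}
Let $\chi:\Z^2\to[0,1]$ be supported in a square of $2L\times2L$ pixels and be $(2/L)$-Lipschitz for $|\cdot|_\infty$. For every $\epsilon>0$,
\[
\Theta(\chi,v)\le\epsilon\|\chi Kv\|^2+C_\epsilon L^2\omega.
\]
\end{lemma}
\begin{proof}
Only the $O(L^2)$ pixels with $\chi>0$ contribute. Those with $|Dv|\ge|v|$ contribute at most $C/L^2$ each. Put $u=\chi v$. At the other pixels $W\le2|v|\le2$, so the term is at most
\[
\frac{8|u|}{L+L^2\chi|Dv|}\le\frac{32|u|}{L+L^2|D_1u|},
\]
because $|D_1u|\le\chi|Dv|+2/L$. Apply Lemma \ref{row} to each row. Parseval's identity and the Lipschitz bound give $\|K_{[\beta]}u\|^2\le C\|Ku\|^2\le C\|\chi Kv\|^2+C$. The result follows after rescaling $\epsilon$.
\end{proof}

Write $[D,\phi]v=D(\phi v)-\phi Dv$, and similarly for $K$. For $|v|\le1$, the Lipschitz bound on $\psi_m$ gives
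\begin{equation}\label{comm}
|[K,\phi_m]v|\le C\Big(\frac{\psi_m}L+\frac1{L^2}\Big),\qquad
|[D,\phi_m]v|\le C\Big(\frac{\psi_mW}L+\frac1{L^2}\Big).
\end{equation}
Both commutators vanish for $|p-m|_\infty>L+r$.

For $|y|\le1$, the function $B_y(z)=|z|-\ip yz$ is nonnegative and sublinear. For $z\ne0$ it satisfies
\begin{equation}\label{curv}
B_y(z)\ge\tfrac12|z|\,\big|y-z/|z|\big|^2.
\end{equation}
Combining this with $|z+e|\le|z|+\ip{z/|z|}e+|e|^2/(2|z|)$ gives $B_y(z+e)\le2B_y(z)+|e|^2/|z|$. Also $B_y(z+e)\le B_y(z)+2|e|$. Attaching $e$ to the longer of two vectors $z,z'$, we obtain
\begin{equation}\label{two}
B_y(z+z'+e)\le2B_y(z)+2B_y(z')+2\min\Big\{|e|,\frac{|e|^2}{|z-z'|}\Big\}.
\end{equation}

Let $x^*$ minimize $P_0$ over images with values in $[0,1]$. There are subgradients $y^*(p)$ of $|\cdot|$ at $Dx^*(p)$ such that $g^*=\lambda K^T(Kx^*-b)+D^Ty^*$ satisfies $g^*(p)(t-x^*(p))\ge0$ for all $t\in[0,1]$. Likewise \eqref{patch} gives $y_m$, which we extend by zero, and $g_m$. The corresponding inequality holds for $|p-m|_\infty\le L$. Put $w_m=x_m-x^*$.

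\begin{lemma}\label{cacc}
The three summands in
\[
S_m=\sum_p\phi_m\big(\lambda(Kw_m)^2+\ip{y_m-y^*}{Dw_m}+g^*w_m\big)
\]
are nonnegative, and $S_m\le CL^2\omega$.
\end{lemma}
\begin{proof}
We argue as for the Caccioppoli inequality, and write $w,\phi,\psi$ without the index $m$. Where $\phi>0$ we have $g_mw\le0\le g^*w$ and, by \eqref{curv},
\begin{equation}\label{mono}
\ip{y_m-y^*}{Dw}=B_{y^*}(Dx_m)+B_{y_m}(Dx^*)\ge\tfrac12|y_m-y^*|^2|Dw|.
\end{equation}
Expanding the inequality $\ip{g_m-g^*}{\phi w}+\ip{g^*}{\phi w}\le0$ gives
\[
S_m\le\lambda\sum|Kw|\,|[K,\phi]w|+\sum|y_m-y^*|\,|[D,\phi]w|.
\]
By \eqref{comm} and $|Kw|\le1$, the first term is at most $\frac\lambda2\sum\phi(Kw)^2+C$. For the second, Young's inequality and $|y_m-y^*|\le2$ give
\[
C|y_m-y^*|\frac{\psi W}L\le\frac14\phi|y_m-y^*|^2|Dw|+C'\min\Big\{\frac{\psi W}L,\frac{W^2}{L^2|Dw|}\Big\}.
\]
With \eqref{mono}, this yields $S_m\le\frac12S_m+C+C\Theta(\psi,w)$. Since $\|\psi Kw\|^2\le S_m/\lambda$, Lemma \ref{theta} with a small $\epsilon$ proves the claim.
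\end{proof}

\subsection{Exact Rate for Three-Tap Blur}
\begin{theorem}\label{thmC}
Let $K=K_{[\beta]}K'$ and $\lambda>0$. For $R\ge C$,
\[
\mathcal E_0(R)\asymp
\begin{cases}
R^{-2},&0\le\beta\le1/4,\\
\rho_\xi(R),&1/4<\beta\le1/2,\quad\cos\xi=1-1/(2\beta).
\end{cases}
\]
In the second case the rate is $\Theta(1/R)$ if and only if $\xi/\pi$ is rational. It is $\Theta(R^{-4/3})$ if $\xi/\pi$ is badly approximable, and $R^{-4/3+o(1)}$ for almost every $\beta$. If $\xi/\pi$ has irrationality exponent $\nu$, the supremum of the $\tau$ with $\mathcal E_0(R)=O(R^{-\tau})$ is $1+1/(2\nu-1)$.
\end{theorem}
\begin{proof}
The lower bounds are Proposition \ref{floor} and Theorem \ref{thmA}, and the special cases follow from Lemma \ref{dioph}. Take $L=\lfloor(R-r)/2\rfloor\ge R/4$, so that $\rho_\xi(L)\le16\rho_\xi(R)$. It remains to show that $\err_0(X)\le C\omega$ for all $n$ and $b$.

Put $V=X-x^*=Z^{-1}\sum_m\phi_mw_m$ and $B=B_{y^*}$. The definition of $g^*$ gives
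\begin{equation}\label{split}
P_0(X)-P_0(x^*)=\sum_p\Big(\frac\lambda2(KV)^2+g^*V+B(DX)\Big),
\end{equation}
where $p$ runs over one period. By periodicity, a sum over $p$ in one period and all $m\in\Z^2$ equals the sum over $m$ in one period and all $p\in\Z^2$.

By \eqref{comm} and Jensen's inequality, $(KV)^2\le2Z^{-1}\sum_m\phi_m(Kw_m)^2+C/L^2$. Lemma \ref{cacc} therefore bounds the first two terms of \eqref{split} by $CN\omega$.

For the last term, note that $\sum_m[D,\phi_m]=0$. Hence
\[
DX=Z^{-2}\sum_{m,m'}\phi_{m'}\Big(\frac{\phi_m}2Dx_m+\frac{\phi_m}2Dx_{m'}+[D,\phi_m]v\Big),\qquad v=x_m-x_{m'}.
\]
At each pixel only $O(L^4)$ pairs contribute. By \eqref{comm}, the commutator is the sum of a vector of length at most $C\psi_mW/L$ and one of length at most $C/L^2$. Sublinearity, \eqref{two} and $\phi_{m'}\le\psi_{m'}\le1$ give
\[
B(DX)\le\frac2Z\sum_m\phi_mB(Dx_m)+\frac C{Z^2}\sum_{m,m'}\min\Big\{\frac{\psi_m\psi_{m'}W}L,\frac{W^2}{L^2|Dv|}\Big\}+\frac C{L^2}.
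\]
By \eqref{mono} and Lemma \ref{cacc}, the first term sums to at most $CN\omega$. Since $v=w_m-w_{m'}$, we have $\|\psi_m\psi_{m'}Kv\|^2\le2(S_m+S_{m'})/\lambda$. So Lemma \ref{theta} gives $\Theta(\psi_m\psi_{m'},v)\le CL^2\omega$. For each $m$ only $O(L^2)$ values of $m'$ contribute, and the second term sums to at most $CNL^4\omega/Z^2\le CN\omega$. The third sums to $CN/L^2\le CN\omega$.
\end{proof}

\section{Salt-Pepper Noisy Image Deblurring}
The dual variable of \eqref{Q} has one block for the total variation and one for the fidelity term. Model (5.4) of \cite{XS}, which is \eqref{Q}, smooths only the first block. The full acceleration theorem for EDPD needs strong convexity in both. We show that this difference determines the rate.

\begin{theorem}\label{thmD}
Let $m\ge3$, and suppose that $\kappa_1=1/m$ on $m$ consecutive integers, as for the $m\times m$ average. Let $\alpha\ge2$, $0\le\mu\le1/(2m)$ and $R\ge1$. There are arbitrarily large images $b$ with values in $[0,1]$ such that $Q_\mu$ has a minimizer with values in $[0,1]$, and every $R$-local $x$ satisfies
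\[
\frac{Q_\mu(x)-\min Q_\mu}N\ge\frac{(\alpha-\sqrt3)(m-1)}{3m^2(2R+2r+3m)}.
\]
\end{theorem}
\begin{proof}
Let $\ell$ be the least multiple of $2m$ with $\ell\ge2(R+r)+m$, and let $n$ be a multiple of $2\ell$. Put
\[
\sigma(i)=\frac{\cos(\pi(i-\frac12)/m)}{\cos(\pi/2m)}.
\]
Then $|\sigma|\le1$. Modulo $2m$, we have $\sigma=1$ at $0,1$ and $\sigma=-1$ at $m,m+1$. Since $|\hat K(\pi/m,0)|=1/(m\sin(\pi/2m))$, there is a sinusoid $s$ with $K^Ts=-D_1^T\sigma$ and
\[
|s|\le\frac{2m\sin^2(\pi/2m)}{\cos(\pi/2m)}\le\sqrt3.
\]
The last bound is an equality for $m=3$, and follows from $\sin t\le t$ for $m\ge4$. Let $U$ satisfy $D_1U=\sigma$ and $\min U=0$. Then $U\le2/\sin(\pi/m)\le m$.

Define two $2m$-periodic patterns by their values on $\{1,\dots,2m\}$:
\[
A_0=\tfrac13\mathbf 1_{\{1,\dots,m+1\}},\qquad A_1=\tfrac1{3m}+\tfrac13\mathbf 1_{\{2,\dots,m\}}.
\]
Their difference is $\frac13(\mathbf 1_{\{i\equiv1\bmod m\}}-\frac1m)$, so $KA_0=KA_1$. Let $A$ equal $A_0$ and $A_1$ alternately on the bands $t\ell<i\le(t+1)\ell$. Put $x^\circ=\mu U+A$ and $b=Kx^\circ$. Both have values in $[0,1]$.

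The sequence $A$ increases only where $\sigma=1$ and decreases only where $\sigma=-1$, including at the ends of the bands. Thus $(\sigma,0)\in\partial H_\mu(Dx^\circ)$ at every pixel. For any $x$, with $e=x-x^\circ$,
\begin{equation}\label{sp}
Q_\mu(x)-Q_\mu(x^\circ)\ge\alpha\|Ke\|_1-\ip s{Ke}\ge(\alpha-\sqrt3)\|Ke\|_1.
\end{equation}
In particular, $x^\circ$ is a minimizer.

Choose $i_0\equiv1\pmod m$ with $R+r<i_0\le\ell-R-r$. The columns $i_0+t\ell$ all have the same windows, so an $R$-local $x$ agrees on them. The column means $\bar e$ of $e$ therefore satisfy
\[
|\bar e(i_0+(t+1)\ell)-\bar e(i_0+t\ell)|=\frac{m-1}{3m}.
\]
Each difference $\bar e(i+m)-\bar e(i)$ is $m$ times the difference of two adjacent values of $K_1\bar e$. These pairs are disjoint as $i$ runs over a residue class modulo $m$. Hence
\[
\frac n\ell\cdot\frac{m-1}{3m}\le m\sum_i|K_1\bar e(i)|\le\frac mn\|Ke\|_1.
\]
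Insert this into \eqref{sp} and use $\ell\le2R+2r+3m$.
\end{proof}

\begin{remark}
The order is attained. With both terms dualized, the method with constant step sizes is local, and its error per pixel on such problems is $O(1/k)$ uniformly in $\mu$; see \cite[Theorem 1]{CP} and \cite[Remark 4.1]{XS}. The experiment in \cite{XS} has $m=5$, $\alpha=4$ and $\mu\le0.03$, all within the range of Theorem \ref{thmD}. The speedup observed there is therefore not an improvement of the worst-case order.
\end{remark}

\section{Discussions}
For a blur with an axial zero, local methods cannot be fully accelerated on the original total variation model. For average and uniform motion blur, the rates of LDPD and of unaccelerated EDPD are optimal on the deblurring models themselves.

The results have three limits. First, they are worst-case statements, uniform in the image size, and do not describe the eventual convergence on one fixed image. Second, Fourier solvers and multilevel methods are not local and are not covered. Third, the patch method is optimal in the radius $R$, but it solves its subproblems exactly. For the singular blurs of Theorem \ref{thmC} with rate better than $1/R$, we do not know whether an iteration with bounded work per pixel and step attains that rate.

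\end{document}
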